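\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,scale=0.75]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem*{thmA}{Theorem A}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\med}{median}

\begin{document}

\title{Honest confidence bands for long-range dependent\\ Gaussian subordinated data of unknown Hermite rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y_i=G(X_i)$, where $(X_i)$ is Gaussian with correlations $k^{-D}L(k)$, $0<D<1$, and $G$, $D$ and the slowly varying function $L$ are unknown. From second and fourth moments of the block bootstrap we construct a confidence band for the marginal distribution function whose smallest coverage probability over all measurable $G$ tends to the nominal level. (If $1/D$ is an integer, a growth condition on $L$ is needed.) At each point its width is at most of the order of the standard deviation of the empirical distribution function plus $\lambda_n/\sqrt n$, where $\lambda_n\to\infty$ slowly. The factor $\lambda_n$ cannot be omitted. Under a lower bound on the spectral density, the width has optimal order for every $G$ and at every point where the first term dominates. Under the same bound, any resampling method that consistently estimates the law of the unstudentized empirical process for one $G$ with a noncentral limit has smallest coverage probability tending to zero.\\\\
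\noindent{\sf\textbf{Keywords:}} long-range dependence, bootstrap, empirical process, Hermite rank, uniform validity.
\end{abstract}

\section{Introduction}

For independent data, Kolmogorov's confidence band for a distribution function $F$ is valid uniformly over all $F$. For dependent data the limit of the empirical process contains unknown quantities, and it is customary to estimate them by the block bootstrap of K\"unsch \cite{Ku}. Suppose that $Y_i=G(X_i)$ for a long-range dependent Gaussian sequence $(X_i)$. Dehling and Taqqu \cite{DT} found that the limit is then a deterministic function $J_m$ times a single random variable. The function, the law of the variable and the rate of convergence all depend on $G$, in particular on its Hermite rank $m$. Building on Lahiri \cite{La}, Tewes \cite{Te} showed that the block bootstrap recovers $|J_m|$ but always makes the random factor Gaussian, which is wrong for $m\ge2$. Subsampling does reproduce noncentral limits; see Hall, Jing and Lahiri \cite{HJL}, Bai, Taqqu and Zhang \cite{BTZ}, Betken and Wendler \cite{BW} and, for confidence bands, Bai and Taqqu \cite{BT17}. Betken and D\"uker \cite{BD} refine such bands by higher order terms, Zhang, Lahiri and Nordman \cite{ZLN} study the choice of the block length, and Beran, M\"ohrle and Ghosh \cite{BMG} test whether $m=1$. These results keep $G$ fixed as the sample grows. But Bai and Taqqu \cite{BT18,BT19} showed that an arbitrarily small perturbation of $G$ turns any rank into rank one, and that working with too high a rank understates the fluctuations. So one wants a band that is \emph{honest}, that is, valid uniformly over all $G$, and that is nevertheless as narrow as the true $G$ allows. To our knowledge no such band was known.

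We construct one that uses no information on $G$, on its rank or on the parameters of the Gaussian sequence (Theorem \ref{main}); a side condition is needed only at the critical values of the memory parameter. We also show that consistent resampling cannot give such a band. Under a lower bound on the spectral density, any repair of the bootstrap that makes it consistent for the unstudentized process at one noncentral $G$ has worst-case coverage tending to zero (Theorem \ref{nogo}). Self-normalized subsampling is, in the worst case, no better than ignoring the long memory (Theorem \ref{sub}). Our band instead studentizes by the estimator of Tewes with blocks so long that it is inconsistent. The worst case over all $G$ is then described by one law, that of a Hotelling statistic of Hermite processes (Theorem \ref{pivot}). Its parameters can be read off from the variance and the kurtosis of shorter blocks. Theorems \ref{lower} and \ref{lambda} give lower bounds for the width.

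Several ideas come from elsewhere. Inconsistent studentization under long memory is used in \cite{MP,BTZ}, and the passage to a Hotelling statistic is Scheff\'e's projection argument. A reduction principle for transformations that vary with $n$ is given in \cite{Te2}. In other models, the failure of pointwise valid methods to be uniformly valid is known from Leeb and P\"otscher \cite{LP} and Andrews and Guggenberger \cite{AG}. Our lower bounds use testing arguments in the manner of Low \cite{Lo}.

\section{Main results}

Throughout, $(X_i)$ is a stationary sequence of standard Gaussian variables with
\begin{equation}\label{rho}
\rho(k)=E[X_0X_k]=k^{-D}L(k),\qquad k\ge1,
\end{equation}
where $0<D<1$ and $L$ is slowly varying and eventually positive. We observe $Y_i=G(X_i)$, $i\le n$, with distribution function $F$ and empirical distribution function $F_n$. Infima over $G$ extend over all measurable $G:\R\to\R$, with $\rho$ fixed. Let $\sigma_n(x)$ be the standard deviation of $F_n(x)$, let $H_q$ be the Hermite polynomials, and put
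\[
J_q(x)=E[1_{\{Y_1\le x\}}H_q(X_1)].
\]
The Hermite rank $m$ is the least $q\ge1$ with $J_q\not\equiv0$. Let $M$ be the largest integer with $MD<1$. For $q\le M$,
\begin{equation}\label{d}
d_{n,q}^2:=\Var\sum_{i=1}^nH_q(X_i)\sim\frac{2\,q!}{(1-qD)(2-qD)}\,n^2\rho(n)^q .
\end{equation}
If $G$ is fixed and $m\le M$, then $\sup_x\sigma_n(x)$ has the order $d_{n,m}/n$.

Define the Hermite processes as multiple Wiener--It\^o integrals with respect to one Brownian motion $W$,
\begin{equation}\label{Z}
Z_q(t)=A_{q,D}\int'_{\R^q}\int_0^t\prod_{j=1}^q(u-y_j)_+^{-(1+D)/2}\,du\;W(dy_1)\cdots W(dy_q),\qquad q\le M,
\end{equation}
with $A_{q,D}>0$ such that $EZ_q(t)^2=t^{2-qD}$. Write $Z=(Z_1,\dots,Z_M)$. The following theorem is from \cite{DM,Ta75,Ta79}; see \cite{BT13} for the joint convergence.

\begin{thmA}[Dobrushin, Major; Taqqu]
The processes $\big(d_{n,q}^{-1}\sum_{i\le nt}H_q(X_i)\big)_{q\le M}$ converge weakly to the continuous process $Z(t)$, in the uniform topology on compact intervals.
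\end{thmA}

For $l\le n$ draw one of the blocks $\{j,\dots,j+l-1\}\subset\{1,\dots,n\}$ uniformly at random, as in the moving block bootstrap. Let $F_l^*$ be the empirical distribution function of the observations in this block. With $E^*$ denoting expectation over the draw, put
\[
s_l(x)^2=E^*\big(F_l^*(x)-E^*F_l^*(x)\big)^2,\qquad
\kappa_l(x)=s_l(x)^{-4}E^*\big(F_l^*(x)-E^*F_l^*(x)\big)^4 .
\]
Up to a deterministic factor, $s_l$ is the estimator of $|J_m|$ in \cite{Te} with infinitely many bootstrap replications. We studentize by $s=s_{\lfloor n/2\rfloor}$.

Choose a sequence $\lambda_n$. We assume from now on that
\begin{equation}\label{lam}
\lambda_n\to\infty,\qquad \lambda_n=n^{o(1)},\qquad b_n:=\sum_{|k|<n}|\rho(k)|^{M+1}=O(\lambda_n).
\end{equation}
If $1/D$ is not an integer, then $b_n$ is bounded and $\lambda_n$ may grow arbitrarily slowly. The choice $\lambda_n=\log n$ also covers integer $1/D$ when $L$ is bounded. For $t\ge0$ consider the band
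\[
\cB_n(t):\qquad F_n(x)\pm\big(t\,s(x)+\lambda_n/\sqrt n\big),\qquad x\in\R .
\]
We write $F\in\cB_n(t)$ if it contains $F(x)$ for all $x$.

Let $U(u)=2(Z(u+\frac12)-Z(u))$ and $\bar U=2\int_0^{1/2}U(u)\,du$. For $k\le M$ define
\begin{equation}\label{T}
\Gamma=2\int_0^{1/2}(U(u)-\bar U)(U(u)-\bar U)^\top du,\qquad
T_{k,D}=\sup_{0\ne c\in\R^k\times\{0\}^{M-k}}\frac{|c\cdot Z(1)|}{(c^\top\Gamma c)^{1/2}} .
\end{equation}
By Lemma \ref{LT} below, $T_{k,D}$ is finite and has no atoms. Our first result shows that the law of $T_{M,D}$ plays the part of Kolmogorov's distribution.

\begin{thm}\label{pivot}
Under (\ref{rho}) and (\ref{lam}), for every $t>0$,
\[
\lim_{n\to\infty}\inf_GP_G\big(F\in\cB_n(t)\big)=P(T_{M,D}\le t).
\]
\end{thm}

It remains to choose $t$ from the data. Fix $\alpha\in(0,1)$ and let $t_\alpha(k,D)$ be the smallest $(1-\alpha)$-quantile of $T_{k,D}$. If the term of order $k$ dominates, block variances only reveal the product $\theta=kD$. We separate the two factors by the kurtosis. For $k\ge1$ and $0<\theta<1$ let
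\[
\kappa(k,\theta)=EZ_k(1)^4,\quad\text{computed with }D=\theta/k .
\]
Lemma \ref{Lkurt} gives a formula for it and shows that it increases strictly to infinity in $k$. Put $\hat\theta_l(x)=\log_2(s_l(x)^2/s_{2l}(x)^2)$ and
\[
\hat k_l(x)=\text{the least minimizer of }k\mapsto|\kappa(k,\hat\theta_l(x))-\kappa_l(x)|,\qquad
\hat D_l(x)=\hat\theta_l(x)/\hat k_l(x).
\]
If $\hat\theta_l(x)$ is not a number in $(0,1)$, set $\hat k_l(x)=1$ and $\hat D_l(x)=1/2$. Let $\cL_n$ be the set of powers of two in $[n\lambda_n^{-1/4},n\lambda_n^{-1/8}]$, and let $\cA=\{x:s(x)\ge\lambda_n^{3/4}/\sqrt n\}$. For large $n$ define
\[
\hat t=\max_{x\in\cA}\ \med_{l\in\cL_n}\ t_\alpha\big(\hat k_l(x),\hat D_l(x)\big),
\]
with $\hat t=0$ if $\cA$ is empty. The band $\cB_n(\hat t)$ depends only on the data, on $\alpha$ and on $\lambda_n$.

\begin{thm}\label{main}
Under (\ref{rho}) and (\ref{lam}) the following statements hold.
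\begin{itemize}
\item[(i)] $\displaystyle\lim_{n\to\infty}\inf_GP_G\big(F\in\cB_n(\hat t)\big)=1-\alpha$.
\item[(ii)] $P_G(F\in\cB_n(\hat t))\to1-\alpha$ for every nonconstant monotone $G$.
\item[(iii)] Uniformly in $G$,
\[
\sup_x\frac{\hat t\,s(x)+\lambda_n/\sqrt n}{\sigma_n(x)+\lambda_n/\sqrt n}=O_P(1).
\]
In particular, the width is $O_P(d_{n,m}/n)$ for every fixed $G$ with $mD<1$.
\end{itemize}
\end{thm}

We turn to lower bounds. A band yields an interval $I_n$ for $F(x)$ at each $x$, so it suffices to treat intervals. They may be randomized and need not be centered at $F_n(x)$. Two of the results require that
\begin{equation}\label{S}
(X_i)\text{ has a spectral density }f\text{ with }\inf f>0\text{ and }\liminf_{u\to0}\frac{f(u)}{|u|^{D-1}L(1/|u|)}>0 .
\end{equation}
Fractional Gaussian noise and FARIMA$(0,d,0)$ sequences are examples.

\begin{thm}\label{lower}
Assume (\ref{rho}), (\ref{lam}) and (\ref{S}), and let $\beta,\delta>0$. There are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $x\in\R$, and let $I_n$ be an interval, possibly depending on $\rho$, with $\inf_GP_G(F(x)\in I_n)\ge1-\alpha$. Then for every $G$,
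\begin{itemize}
\item[(i)] $P_G(|I_n|\ge c\,\sigma_n(x))\ge1-2\alpha-\beta$ if $\sigma_n(x)\ge\lambda_n/\sqrt n$;
\item[(ii)] $P_G(|I_n|\ge c/\sqrt n)\ge1-2\alpha-\beta$ if $\delta\le F(x)\le1-\delta$.
\end{itemize}
\end{thm}

These bounds hold at each individual $G$. For $\alpha<1/2$ they show that our band has optimal order in case (i) and loses at most the factor $\lambda_n$ in case (ii). When $D$ is unknown, some unbounded factor is unavoidable.

\begin{thm}\label{lambda}
Let the intervals $I_n$ be computed without knowledge of $\rho$. Suppose that for one correlation function of the form (\ref{rho}) we have $|I_n|=O_P(\sigma_n(0)+n^{-1/2})$ uniformly in $G$. Then, for the correlations $\rho(k)=(1+|k|)^{-D}$,
\[
\lim_{D\downarrow0}\ \limsup_{n\to\infty}\ \inf_GP_G(F(0)\in I_n)=0 .
\]
\end{thm}

The next theorem explains why we use an inconsistent studentization. Write $F^{(a)}$ for the distribution function of $G(X_1+a)$.

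\begin{thm}\label{nogo}
Assume (\ref{rho}) and (\ref{S}). Let $G$ have rank $m\ge2$ with $mD<1$, and let $J_m(x)\neq0$. Suppose that $P_G(|I_n|\le Kd_{n,m}/n)\to1$ for some constant $K$. Then for every $\delta>0$,
\[
\lim_{n\to\infty}\ \inf_{|a|\le\delta}P_{G(\cdot+a)}\big(F^{(a)}(x)\in I_n\big)=0 .
\]
\end{thm}

The hypothesis holds whenever $I_n$ is built from the quantiles of an estimate of the law of $F_n(x)-F(x)$, or of $\sup|F_n-F|$, that is consistent at this $G$ on the scale $d_{n,m}/n$.

Self-normalized subsampling \cite{BTZ} has a random width and needs a separate argument. Let $S_k=\sum_{i\le k}1_{\{Y_i\le0\}}$ and $V_n^2=n^{-1}\sum_{k\le n}(S_k-kS_n/n)^2$. Let $S_{j,l}$ and $V_{j,l}$ be the analogues of $S_n$ and $V_n$ for the block of length $l$ starting at $j$. The subsampling interval is $I_n^{\rm sub}=F_n(0)\pm\tilde t\,V_n/n$, where $\tilde t$ is the empirical $(1-\alpha)$-quantile of the ratios $|S_{j,l}-lF_n(0)|/V_{j,l}$. Put $\mathcal N(w)^2=\int_0^1(w(u)-uw(1))^2du$, and let $t_0$ be the largest $(1-\alpha)$-quantile of $|W(1)|/\mathcal N(W)$. This is the critical value for independent data.

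\begin{thm}\label{sub}
Assume (\ref{rho}), and let $l=l_n$ be deterministic with $l\to\infty$ and $l/n\to0$. Then
\[
\limsup_{n\to\infty}\inf_GP_G\big(F(0)\in I_n^{\rm sub}\big)\le P\big(|Z_1(1)|\le t_0\,\mathcal N(Z_1)\big).
\]
The right-hand side tends to zero as $D\downarrow0$.
\end{thm}

\begin{rem}
Theorem \ref{main} is uniform in $G$, but not in $\rho$. For a nonmonotone $G$ the band may be conservative. The exponents in the definitions of $\cL_n$ and $\cA$ were chosen to keep the proof simple, and we make no claim about small samples.
\end{rem}

\section{Preliminary results}

Let $\gamma$ be the standard Gaussian measure, with density $\phi$. Constants $C,c$ never depend on $G$, $x$ or $n$. Define the vectors
\[
a_l(x)=\Big(\frac{J_q(x)\,d_{l,q}}{q!\,l}\Big)_{q\le M},\qquad
\zeta_l^*=\Big(d_{l,q}^{-1}\sum_{i\in B^*}H_q(X_i)\Big)_{q\le M},
\]
where $B^*$ is the random block of length $l$. Let $v_l(x)$ be the Euclidean norm of $a_l(x)$, and define $R_l^*$ by
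\begin{equation}\label{dec}
F_l^*(x)-F(x)=a_l(x)\cdot\zeta_l^*+R_l^*(x).
\end{equation}
For $l=n$ there is only one block and we omit the star. By (\ref{d}), as $l,l'\to\infty$,
\begin{equation}\label{scale}
a_{l',q}(x)=a_{l,q}(x)\big(\rho(l')/\rho(l)\big)^{q/2}(1+o(1)),
\end{equation}
where the $o(1)$ depends on neither $G$ nor $x$. Orthogonality of the Hermite expansion gives
\begin{equation}\label{sig}
v_n(x)^2\le\sigma_n(x)^2\le v_n(x)^2+b_n/n .
\end{equation}
We use hypercontractivity and the diagram formula as in \cite{Ja}. We also need the following case of Lemma 1 in \cite{BS}.

\begin{lem}[Bardet, Surgailis]\label{LBS}
Let $\Lambda\subset\{1,\dots,n\}$ satisfy $|\rho(i-j)|\le1/4$ for distinct $i,j\in\Lambda$. Let $2\le p\le4$ and $f_1,\dots,f_p\in L^2(\gamma)$, and suppose that $r$ of these functions are orthogonal to $H_0,\dots,H_M$. Then
\[
\sum_{i_1,\dots,i_p\in\Lambda\ {\rm distinct}}\big|E f_1(X_{i_1})\cdots f_p(X_{i_p})\big|\le Cn^{p-r/2}b_n^{r/2}\prod_j\|f_j\|_2 .
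\]
\end{lem}

The next lemma is a reduction principle that is uniform in $G$. Its proof combines fourth moments with chaining, as in Cs\"org\H{o} and Mielniczuk \cite{CM}.

\begin{lem}\label{Lred}
For all $G$ and $n$ we have $E\sup_x|R_n(x)|^4\le C(b_n/n)^2$. Hence $\Delta_l=(E^*\sup_x|R_l^*(x)|^4)^{1/4}$ satisfies $E\Delta_l\le C\sqrt{\lambda_n/l}$ for $l\le n$ and large $n$.
\end{lem}

\begin{proof}
For a Borel set $A$ with $\gamma(A)=\delta$, let $g$ be $1_A$ minus its projection on $H_0,\dots,H_M$. Put $S(A)=\sum_{i\le n}g(X_i)$. The projection has $L^p$-norm at most $C_p\delta^{1/2}$, so $\|g\|_p\le C_p\delta^{1/p}$ for $p\ge2$.

Split $\{1,\dots,n\}$ into a bounded number of residue classes $\Lambda$ as in Lemma \ref{LBS}, and expand the fourth power of the sum over $\Lambda$. By that lemma, the terms with four distinct indices contribute at most $Cn^2b_n^2\delta^2$, and those with three at most $Cn^2b_n\delta^{3/2}$. For $i\ne j$ in $\Lambda$, hypercontractivity and the Hermite expansion give, respectively,
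\[
Eg^2(X_i)g^2(X_j)\le\|g^2\|_{5/4}^2\le C\delta^{3/2},\qquad
|Eg^3(X_i)g(X_j)|\le C|\rho(i-j)|^{M+1}\delta .
\]
Finally $Eg^4(X_i)\le C\delta$. Since $b_n\ge1$, we obtain
\begin{equation}\label{four}
ES(A)^4\le C\big(n^2b_n^2\delta^{3/2}+nb_n\delta\big).
\end{equation}

Let $\Psi(y)=\gamma\{G<G(y)\}+\gamma\{y'\le y:G(y')=G(y)\}$. Then $\Psi(X_1)$ is uniform on $[0,1]$ and $G=F^{-1}\circ\Psi$ almost everywhere. Thus $n\sup_x|R_n(x)|\le\sup_u|S(\{\Psi\le u\})|$ almost surely. Let $m_\nu$ be the maximum of $|S(\{\Psi\in I\})|$ over the dyadic intervals $I$ of length $2^{-\nu}$. By (\ref{four}),
\[
\|m_\nu\|_4\le C\big(2^{-\nu/8}\sqrt{nb_n}+(nb_n)^{1/4}\big).
\]
Let $\nu_0=\lceil\log_2n\rceil$. If $\gamma(A)\le1/n$, then $S(A)$ differs from $\sum_i1_A(X_i)$ by at most
\[
\Xi=1+Cn^{-1/2}\sum_{q=1}^M\Big|\sum_{i\le n}H_q(X_i)\Big|,\qquad\text{and}\quad\|\Xi\|_4\le C\sqrt n .
\]
The sum of indicators is monotone in $A$. Hence $|S(\{\Psi\in I\})|\le m_{\nu_0}+2\Xi$ whenever $I$ lies in a dyadic interval of length $2^{-\nu_0}$. Decomposing $[0,u]$ dyadically gives
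\[
\sup_u|S(\{\Psi\le u\})|\le2\sum_{\nu\le\nu_0}m_\nu+2\Xi ,
\]
which has $L^4$-norm at most $C\sqrt{nb_n}$. The bound for $\Delta_l$ follows from stationarity and $b_l\le b_n\le C\lambda_n$.
\end{proof}

\begin{lem}\label{LT}
The matrix $\Gamma$ is almost surely positive definite. The law of $T_{k,D}$ has no atoms and is weakly continuous in $D\in(0,1/k)$.
\end{lem}

\begin{proof}
By Carbery and Wright \cite{CW}, a nonzero variable $V$ in the sum of the Wiener chaoses of order at most $p$ satisfies $P(|V|\le\epsilon\|V\|_2)\le C_p\epsilon^{1/p}$. The variable $V_q(h)=U_q(h)-U_q(0)$ has variance asymptotic to $8h^{2-qD}$ as $h\downarrow0$. So $V_{q'}(h)/V_q(h)\to0$ in probability for all $q'<q$, and almost surely along some sequence of $h$. On that event no nontrivial linear combination of $U_1,\dots,U_M$ is constant, as one sees by dividing its increment by the $V_q(h)$ of highest order that occurs. Hence $\Gamma$ is positive definite.

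Let $\Gamma'$ be the upper left $k\times k$ block of $\Gamma$ and $z=(Z_q(1))_{q\le k}$. Then $T_{k,D}=t$ exactly when $z^\top{\rm adj}(\Gamma')z-t^2\det\Gamma'=0$. This variable lies in a finite sum of chaoses, so the event has probability $0$ or $1$. Fractional Brownian motion $Z_1$ charges every uniform neighbourhood of the path $u\mapsto u$ on $[0,1]$. Thus $T_{1,D}$ is unbounded, and $T_{k,D}\ge T_{1,D}$ is not constant.

The kernels in (\ref{Z}) are continuous in $D$ almost everywhere, and their $L^2$-norms are continuous. They are therefore continuous in $L^2$. It follows that $(z,\Gamma')$, and with it $T_{k,D}$, is continuous in probability.
\end{proof}

Let $\bar t_\alpha(k,D)$ be the largest $(1-\alpha)$-quantile of $T_{k,D}$. Both quantiles are nondecreasing in $k$, and by Lemma \ref{LT},
\begin{equation}\label{quant}
t_\alpha(k,D)\le\liminf_{D'\to D}t_\alpha(k,D')\le\limsup_{D'\to D}t_\alpha(k,D')\le\bar t_\alpha(k,D).
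\end{equation}

\begin{lem}\label{Lkurt}
The function $\kappa(k,\theta)$ is continuous in $\theta$ and strictly increasing in $k$, and $\kappa(k,\theta)\ge3^k(1-\theta)^2/4$.
\end{lem}

\begin{proof}
In a loopless multigraph on four vertices of equal degree, opposite edges have equal multiplicity. The diagram formula therefore gives
\[
\kappa(k,\theta)=\sum_{e_1+e_2+e_3=k}\binom{k}{e_1,e_2,e_3}^2Q_\theta(e/k),
\]
where, for a probability vector $p$ and with $u_{ij}=|u_i-u_j|$,
\[
Q_\theta(p)=\frac{(1-\theta)^2(2-\theta)^2}{4}\int_{[0,1]^4}(u_{12}u_{34})^{-\theta p_1}(u_{13}u_{24})^{-\theta p_2}(u_{14}u_{23})^{-\theta p_3}\,du .
\]
H\"older's inequality shows $Q_\theta\le1$, and dominated convergence gives continuity in $\theta$. The integrand is at least one, which gives the lower bound.

The function $Q_\theta$ is convex in $p$. It is also symmetric, because permutations of $u_2,u_3,u_4$ permute the three pairings. So it is Schur convex. Given $e$ with sum $k$, obtain $e'$ by adding one to its first largest entry. Then $e'/(k+1)$ majorizes $e/k$, and the multinomial coefficient is multiplied by $(k+1)/(\max_ie_i+1)\ge1$. Thus the term of $e'$ in $\kappa(k+1,\theta)$ is at least the term of $e$ in $\kappa(k,\theta)$. The map $e\mapsto e'$ is injective, since $e'$ has a unique largest entry. It is not surjective, and all terms are positive.
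\end{proof}

\begin{lem}\label{Lerg}
Let $l\to\infty$ and $l/n\to0$. For every polynomial $\Pi$ on $\R^M$ we have $E^*\Pi(\zeta_l^*)\to E\Pi(Z(1))$ in $L^1$.
\end{lem}

\begin{proof}
We may assume $E\Pi(Z(1))=0$. Let $\zeta_{j,l}$ be the value of $\zeta_l^*$ for the block starting at $j$. By hypercontractivity each of its moments is bounded in $l$. Fix $N$ and divide the starting points into consecutive groups of $Nl$, with fewer than $Nl$ left over. By stationarity,
\[
E|E^*\Pi(\zeta_l^*)|\le E\Big|\frac1{Nl}\sum_{j\le Nl}\Pi(\zeta_{j,l})\Big|+O(Nl/n).
\]
By Theorem A the right-hand side tends to $E|N^{-1}\int_0^N\Pi(Z(u+1)-Z(u))\,du|$. This tends to zero as $N\to\infty$, because the shift of white noise is ergodic.
\end{proof}

The last two lemmas supply unfavourable transformations.

\begin{lem}\label{Lber}
Let $\pi:\R\to[0,1]$ be measurable. There are sets $A_\nu(\pi)$, increasing in $\pi$, such that $\gamma(A_\nu(\pi))=\int\pi\,d\gamma$ and $\int_{A_\nu(\pi)}g\,d\gamma\to\int\pi g\,d\gamma$ as $\nu\to\infty$, for all $g\in L^1(\gamma)$. For fixed $n$, the law of $(1_{A_\nu(\pi)}(X_i))_{i\le n}$ converges to that of variables $\xi_i$ which, given $(X_i)$, are independent and Bernoulli$(\pi(X_i))$.
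\end{lem}

\begin{proof}
Divide $\R$ into $2^\nu$ intervals of equal Gaussian measure. From each interval $I$ take the left subinterval of measure $\int_I\pi\,d\gamma$, and let $A_\nu(\pi)$ be their union. Then $1_{A_\nu(\pi)}$ and $\pi$ have equal integrals over the intervals of all levels up to $\nu$. The corresponding step functions are dense in $L^1(\gamma)$, and their tensor products span a dense subspace of $L^1(\gamma^{\otimes n})$. It remains to note that $(X_1,\dots,X_n)$ has a density, since $\rho(k)\to0$ \cite[Proposition 5.1.1]{BrD}.
\end{proof}

Take $G=1-1_{A_\nu(\pi)}$ and let $\nu\to\infty$. Since the sample space $\{0,1\}^n$ is finite, $\inf_GP_G(F(0)\in I_n)$ is at most the probability that $I_n$ contains $\int\pi\,d\gamma$ when the data are $Y_i=1-\xi_i$. We call these data the \emph{Bernoulli model} with function $\pi$.

\begin{lem}\label{Lshift}
Assume (\ref{S}) and put $r_n=\rho(n)^{1/2}$. For large $n$, the laws of $(X_i+a)_{i\le n}$ and $(X_i+a')_{i\le n}$ have total variation distance at most $C|a-a'|/r_n$. They are contiguous if $a-a'=O(r_n)$. Moreover,
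\begin{equation}\label{shift}
F^{(a)}(x)-F(x)=\sum_{q\ge1}J_q(x)\,a^q/q!,\qquad |J_q(x)|\le\sqrt{q!}.
\end{equation}
\end{lem}

\begin{proof}
Let $\Sigma$ be the covariance matrix. For the first two claims it suffices to show $\mathbf 1^\top\Sigma^{-1}\mathbf 1\le C/\rho(n)$, that is, $(\sum_jw_j)^2\le Cw^\top\Sigma w/\rho(n)$ for all $w\in\R^n$. Let $h$ be the de la Vall\'ee Poussin kernel whose Fourier coefficients equal one on $[-n,n]$. Then $|h(u)|\le Cn(1+n|u|)^{-2}$ on $[-\pi,\pi]$. By (\ref{S}) and Potter's bounds, $1/f(u)\le C(1+n|u|)/(n\rho(n))$. Hence
\[
\Big(\sum_jw_j\Big)^2=\Big|\frac1{2\pi}\int h(u)\sum_jw_je^{iju}\,du\Big|^2\le C\,w^\top\Sigma w\int\frac{h^2}{f}\le\frac{C\,w^\top\Sigma w}{\rho(n)} .
\]
For (\ref{shift}), expand the exponential in $F^{(a)}(x)=E[1_{\{Y_1\le x\}}e^{aX_1-a^2/2}]$.
\end{proof}

\section{Proofs of the main results}

All symbols $O_P$ and $o_P$ are uniform in $G$ and hold simultaneously for the values of $x$ considered. ``With high probability'' means with probability tending to one uniformly in $G$.

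Let $h=\lfloor n/2\rfloor$. Let $\Gamma_n$ be the covariance matrix under $E^*$ of the vector $(nh^{-1}d_{n,q}^{-1}\sum_{i\in B^*}H_q(X_i))_{q\le M}$, where $B^*$ has length $h$. Write $|c|_n=(c^\top\Gamma_nc)^{1/2}$, and define $T_{n,k}$ as in (\ref{T}) with $(\zeta_n,\Gamma_n)$ in place of $(Z(1),\Gamma)$. None of these objects depends on $G$. By Theorem A, $(\zeta_n,\Gamma_n)$ converges weakly to $(Z(1),\Gamma)$. So by Lemma \ref{LT}, $T_{n,k}$ converges weakly to $T_{k,D}$, and the eigenvalues of $\Gamma_n$ and their reciprocals are $O_P(1)$. By (\ref{dec}) and Lemma \ref{Lred},
\begin{equation}\label{key}
F_n(x)-F(x)=a_n(x)\cdot\zeta_n+O_P\big(\sqrt{\lambda_n/n}\big),\qquad
s(x)=|a_n(x)|_n+O_P\big(\sqrt{\lambda_n/n}\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{pivot}]
By (\ref{key}), $|F_n(x)-F(x)|\le T_{n,M}\,s(x)+o_P(\lambda_n/\sqrt n)$. Hence the lower limit is at least $P(T_{M,D}\le t)$.

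Conversely, fix unit vectors $c_1,\dots,c_N\in\R^M$. Choose bounded functions $\psi_q$ with $\int\psi_qH_{q'}\,d\gamma=q!\,1_{\{q=q'\}}$ for $1\le q,q'\le M$. For a small fixed $\epsilon>0$ the functions
\[
\pi_j=\frac j{N+1}+\epsilon\sum_{q\le M}c_{j,q}\frac{d_{n,M}}{d_{n,q}}\psi_q
\]
satisfy $0\le\pi_1\le\dots\le\pi_N\le1$. By Lemma \ref{Lber} there is $G_n$ with $\{G_n\le j\}=A_\nu(\pi_j)$ for $j\le N$. If $\nu=\nu_n$ grows fast enough, then $a_n(j)=\epsilon n^{-1}d_{n,M}(c_j+o(1))$. Since $\lambda_n/\sqrt n=o(d_{n,M}/n)$, (\ref{key}) gives
\[
\limsup_nP_{G_n}(F\in\cB_n(t))\le P\Big(\max_{j\le N}\frac{|c_j\cdot Z(1)|}{(c_j^\top\Gamma c_j)^{1/2}}\le t\Big).
\]
Now take $(c_j)$ dense in the sphere and let $N\to\infty$.
\end{proof}

For Theorem \ref{main} introduce the deterministic sets
\[
\cA^-=\{x:v_n(x)\ge\lambda_n^{5/6}/\sqrt n\},\qquad\cA^+=\{x:v_n(x)\ge\lambda_n^{2/3}/\sqrt n\}.
\]
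By (\ref{key}), $\cA^-\subset\cA\subset\cA^+$ with high probability. Let $k_l(x)$ be the least $q$ that maximizes $|a_{l,q}(x)|$. This is the dominant order at block length $l$. By (\ref{scale}), for large $l$ and $q<q'$ with $J_q(x)\ne0$,
\begin{equation}\label{ratio}
\Big|\frac{a_{2l,q'}(x)}{a_{2l,q}(x)}\Big|\le2^{-D/4}\Big|\frac{a_{l,q'}(x)}{a_{l,q}(x)}\Big| .
\end{equation}
Thus $k_l(x)$ is nonincreasing in $l\in\cL_n$. Short blocks can only overstate the order that matters for the full sample, and this error enlarges the critical value.

\begin{lem}\label{Lest}
Let $\epsilon>0$. With high probability the following holds for all $x\in\cA^+$ simultaneously: for more than half of the $l\in\cL_n$ we have $\hat k_l(x)=k_l(x)$ and $|\hat D_l(x)-D|\le\epsilon$.
\end{lem}

\begin{proof}
Let $\eta\in(0,1)$. Call $l\in\cL_n$ \emph{good} if, for both $l'=l$ and $l'=2l$, all $E^*$-moments of $\zeta^*_{l'}$ up to order four are within $\eta$ of those of $Z(1)$, and $\Delta_{l'}\le\eta\,v_{l'}(x)$ for all $x\in\cA^+$. On $\cA^+$ we have $v_{l'}\ge v_n\ge\lambda_n^{2/3}/\sqrt n$ for large $n$, by (\ref{scale}). On the other hand $E\Delta_{l'}\le C\lambda_n^{5/8}/\sqrt n$. Lemma \ref{Lerg} applies to every sequence $l_n\in\cL_n$ and to its double. So the probability that $l$ is not good tends to zero uniformly in $l$ and $G$. By Markov's inequality, at least three quarters of $\cL_n$ is good with high probability.

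Call $l$ \emph{pure} for $x$ if $|a_{l,q}(x)|\le\eta|a_{l,k_l(x)}(x)|$ for all $q\ne k_l(x)$. If $l$ is not pure, then the absolute ratio of two nonzero coordinates of $a_l(x)$ lies in $[\eta,1/\eta]$. By (\ref{ratio}) this happens for at most $C_\eta$ values of $l$, whatever $x$ and $G$ are. Since $|\cL_n|\to\infty$, with high probability each $x\in\cA^+$ has more than half of the $l$ both good and pure.

Take such an $l$ and put $k=k_l(x)$. The vector $Z(1)$ is centered with identity covariance. So by (\ref{dec}) and goodness, $s_{l'}(x)=v_{l'}(x)(1+O(\eta))$ for $l'=l,2l$. With purity and (\ref{scale}) we get
\[
\hat\theta_l(x)=kD+O(\eta)+o(1),\qquad\kappa_l(x)=\kappa(k,kD)+O(\eta),
\]
where the error bounds are deterministic and uniform. By Lemma \ref{Lkurt}, $k$ is the unique minimizer of $k'\mapsto|\kappa(k',\theta)-y|$ for all $(\theta,y)$ near $(kD,\kappa(k,kD))$. Indeed, the lower bound in that lemma excludes all large $k'$, and continuity and strict monotonicity exclude the others. As $k\le M$, one sufficiently small $\eta$ proves the claim.
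\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Coverage.} For $x\notin\cA^-$, (\ref{key}) gives $F_n(x)-F(x)=o_P(\lambda_n/\sqrt n)$. So all these points are covered with high probability, and we may assume that $\cA^-$ is nonempty. Let $l^+=\max\cL_n$ and
\[
k^*=\max_{x\in\cA^-}k_{l^+}(x).
\]
This number depends on $n$ and $G$, but it is not random. Apply Lemma \ref{Lest} at a point where the maximum is attained. There $k_l(x)\ge k^*$ for all $l\in\cL_n$, so (\ref{quant}) yields
\begin{equation}\label{tlow}
\hat t\ge t_\alpha(k^*,D)-o_P(1).
\end{equation}

Let $x\in\cA^-$, $k=k_{l^+}(x)$ and $q>k^*$. Since $|a_{l^+,q}(x)|\le|a_{l^+,k}(x)|$ and $q>k$, (\ref{scale}) gives
\[
|a_{n,q}(x)|\le C\big(\rho(n)/\rho(l^+)\big)^{1/2}|a_{n,k}(x)|=o(v_n(x)).
\]
Let $a'(x)$ be $a_n(x)$ with the coordinates $q>k^*$ replaced by zero. On $\cA^-$ the errors in (\ref{key}) are $o_P(v_n(x))$, and $v_n(x)=O_P(s(x))$. Hence
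\[
|F_n(x)-F(x)|\le T_{n,k^*}|a'(x)|_n+o_P(v_n(x))=\big(T_{n,k^*}+o_P(1)\big)s(x),\qquad x\in\cA^- .
\]
Together with (\ref{tlow}) this shows, for every $\epsilon>0$,
\[
\liminf_n\inf_GP_G(F\in\cB_n(\hat t))\ge\min_{k\le M}P\big(T_{k,D}\le t_\alpha(k,D)-\epsilon\big).
\]
The laws have no atoms, so the right-hand side tends to $1-\alpha$ as $\epsilon\downarrow0$.

\emph{Exactness.} Let $G$ be nonconstant and monotone. If $0<F(x)<1$, then $\{G\le x\}$ is a half-line with some endpoint $u$, and $|J_q(x)|=|H_{q-1}(u)|\phi(u)$. For $x\in\cA^+$ this forces $|u|\le C\sqrt{\log n}$. Then $|a_{l,q}(x)/a_{l,1}(x)|\le C(\log n)^{M/2}\rho(l)^{1/2}\to0$ for $q\ge2$ and $l\in\cL_n$. So $k_l(x)=1$ on $\cA^+$ for large $n$, and Lemma \ref{Lest} and (\ref{quant}) give $\hat t\le\bar t_\alpha(1,D)+o_P(1)$. Now fix $x$ with $0<F(x)<1$. By (\ref{key}), the ratio $(|F_n(x)-F(x)|-\lambda_n/\sqrt n)/s(x)$ converges weakly to $T_{1,D}$. So the upper limit of the coverage probability is at most $1-\alpha$. This proves (ii) and completes (i).

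\emph{Width.} Lemma \ref{Lest} and (\ref{quant}) give $\hat t\le\bar t_\alpha(M,D)+o_P(1)$. Now (iii) follows from (\ref{key}) and (\ref{sig}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $G'$ be a second transformation, with distribution function $F'$. Suppose that the laws of the data under $G$ and $G'$ have total variation distance at most $\beta$. Then under $G$ the interval contains both $F(x)$ and $F'(x)$ with probability at least $1-2\alpha-\beta$. So it suffices to find such a $G'$ with $|F'(x)-F(x)|$ large enough.

(i) By Lemma \ref{Lshift} we may take $G'=G(\cdot+a)$ with $|a|\le\eta r_n$, where $\eta=\eta(\beta)>0$. Norms on polynomials of degree at most $M$ are equivalent. Hence (\ref{shift}) and (\ref{d}) give
\[
\max_{|a|\le\eta r_n}|F^{(a)}(x)-F(x)|\ge c\max_{q\le M}|J_q(x)|r_n^q-Cr_n^{M+1}\ge c'v_n(x)-C\sqrt{b_n/n}.
\]
If $\sigma_n(x)\ge\lambda_n/\sqrt n$, then $\sqrt{b_n/n}\le C\lambda_n^{-1/2}\sigma_n(x)$. By (\ref{sig}) the right-hand side is then at least $c'\sigma_n(x)/2$ for $n\ge n_0$.

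(ii) Choose a compact interval $K$ with $\gamma(K)\ge1-\delta/2$. The sets $A_0=K\cap\{G\le x\}$ and $A_1=K\cap\{G>x\}$ have measure at least $\delta/2$. Let $\epsilon=\eta/\sqrt n$. Up to a null set, divide $A_1$ into finitely many pieces $B$ of positive measure and diameter at most $\epsilon$. Split each piece into $B'$ and $B''$ with $\gamma(B')=\epsilon\gamma(B)$. Let $\tau$ map $B'$ to $A_0$ and $B''$ to $B$, in each case carrying normalized Gaussian measure to normalized Gaussian measure. Let $\tau$ be the identity elsewhere. For $G'=G\circ\tau$ we have $F'(x)-F(x)=\epsilon\gamma(A_1)\ge\epsilon\delta/2$.

Since $\inf f>0$, we can write $X_i=V_i+e_i$, where the $e_i$ are independent $N(0,\varsigma^2)$ variables, $\varsigma>0$, independent of the centered Gaussian sequence $(V_i)$. Let $p_v$ be the density of $N(v,\varsigma^2)$ with respect to $\gamma$, and let $\tilde p_v$ be the density of its image under $\tau$. On a piece $B$, $\tilde p_v$ lies between $(1-\epsilon)\inf_Bp_v$ and $(1-\epsilon)\sup_Bp_v$. On $A_0$ we have $0\le\tilde p_v-p_v\le2\epsilon\delta^{-1}\sup_Kp_v$. Outside $K$ the two densities agree. Since $|(\log p_v)'|\le C(1+|v|)$ on $K$, it follows that
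\[
|\tilde p_v/p_v-1|\le C\epsilon e^{C|v|}.
\]
Given $(V_i)$, the laws of $(\tau(X_i))_{i\le n}$ and $(X_i)_{i\le n}$ are product measures. Their Kullback--Leibler divergence is at most $C\epsilon^2\sum_ie^{C|V_i|}$, which has mean at most $C\eta^2$. By Pinsker's inequality the total variation distance is at most $\beta$ if $\eta$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lambda}]
Let $\beta>0$, and let $P_p$ be the law of the Bernoulli model with constant function $p$. It does not depend on $\rho$, and under it $F_n(0)$ has standard deviation at most $1/(2\sqrt n)$. By the hypothesis and Lemma \ref{Lber}, there is $K$ with $\sup_pP_p(|I_n|>K/\sqrt n)\le\beta$ for large $n$. Fix an integer $N\ge1/\beta$ and put $K'=2KN/\beta$.

Now let $\rho(k)=(1+|k|)^{-D}$ with $D<1/2$. For $j\le N$ put
\[
p_j=\tfrac12+2Kj/\sqrt n,\qquad\epsilon=K'(n\rho(n))^{-1/2},
\]
and let $\pi_j(y)$ be $p_j+\epsilon y$, truncated to $[0,1]$. Then $\int\pi_j\,d\gamma=p_j+o(n^{-1/2})$. Let $\mu_j$ be the mixture of the laws $P_p$, where $p$ is $p_j+K'\chi/\sqrt n$ truncated to $[0,1]$ and $\chi$ is standard normal. We claim that for small $D$ and large $n$, the Bernoulli model with function $\pi_j$ is within $\beta$ of $\mu_j$ in total variation.

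By P\'olya's criterion, $(\rho(k)-\rho(n))_+$ is a covariance function. So we can write $X_i=\rho(n)^{1/2}\chi+V_i$ for $i\le n$, with $V$ Gaussian and independent of $\chi$. The eigenvalues $e_i$ of the covariance matrix of $V$ satisfy
\[
\sum_ie_i^2\sim n^2\rho(n)^2\omega(D),\qquad\omega(D)=\int_0^1\!\!\int_0^1(|u-u'|^{-D}-1)^2\,du\,du',
\]
and $\omega(D)\to0$ as $D\downarrow0$. Fix $\chi$ and let $p=p_j+K'\chi/\sqrt n$. The event $\Omega=\{\max_i|V_i|\le\log n\}$ has probability tending to one, and on it $\pi_j(X_i)=p+\epsilon V_i$ for large $n$. Let $\Lambda$ be the density, with respect to $P_p$, of the law of the data restricted to $\Omega$. Then $\int\Lambda\,dP_p\to1$. Let $(V',\Omega')$ be an independent copy of $(V,\Omega)$, and put $w=\epsilon^2/(p(1-p))$, which is at most $5\epsilon^2$ for large $n$. For small $D$,
\begin{align*}
\int\Lambda^2dP_p&=E\Big[1_\Omega1_{\Omega'}\prod_i(1+wV_iV_i')\Big]\le Ee^{wV\cdot V'}\\
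&=\prod_i(1-w^2e_i^2)^{-1/2}\le\big(1-25K'^4\omega(D)\big)^{-1/2}+o(1).
\end{align*}
Thus $\limsup_n\int|\Lambda-1|\,dP_p\le\beta/2$ if $D$ is small, whatever $\chi$ is. Integration over $\chi$ proves the claim.

Each $\mu_j$ is within $2KN/K'=\beta$ of $\mu_1$. With $\mu_1$-probability at least $1-\beta$, the interval $I_n$ contains at most one of the numbers $\int\pi_j\,d\gamma$. So one of them is covered with $\mu_1$-probability at most $1/N+\beta$. Its coverage probability in the Bernoulli model with function $\pi_j$ is then at most $4\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nogo}]
Fix $N$ and $\eta>0$, and put $u_j=u+j\eta/N$ for $j\le N$. By (\ref{shift}),
\[
F^{(u_jr_n)}(x)=F(x)+r_n^m\big(J_m(x)u_j^m/m!+o(1)\big).
\]
By (\ref{d}), $d_{n,m}/n=O(r_n^m)$. Since $m\ge2$, we can fix $u$ so large that these $N$ values are eventually more than $Kd_{n,m}/n$ apart. By contiguity, $|I_n|\le Kd_{n,m}/n$ with probability tending to one also under $G(\cdot+ur_n)$. Under that transformation one of the $N$ values, say the $j$-th, is therefore covered with probability at most $1/N+o(1)$. By Lemma \ref{Lshift}, its coverage probability under $G(\cdot+u_jr_n)$ is at most $1/N+C\eta+o(1)$. Finally $u_jr_n\to0$, and $N$ and $\eta$ are arbitrary.
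\end{proof}

\begin{proof}[Proof of Theorem \ref{sub}]
The sequence $d_{n,1}/\sqrt n$ is regularly varying with positive index. So there is $\epsilon=\epsilon_n\to0$ with $\epsilon d_{l,1}=o(\sqrt l)$ and $\sqrt n=o(\epsilon d_{n,1})$. Use the Bernoulli model with $\pi(y)=\frac12+\epsilon\sgn y$, for which $F(0)=\frac12$. Realize it as $\xi_i=1_{\{\upsilon_i\le\pi(X_i)\}}$, where the $\upsilon_i$ are independent uniform variables, independent of $(X_i)$. Put $\xi_i^0=1_{\{\upsilon_i\le1/2\}}$.

The partial sums of $\xi_i-\frac12$ up to $n$ equal those of $\epsilon\sgn X_i$ up to a martingale of order $\sqrt n$. The sign function has Hermite rank one. Hence by \cite{Ta75}, these partial sums divided by $\epsilon d_{n,1}$ converge weakly to a positive multiple of $Z_1$. So $|S_n-n/2|/V_n$ converges weakly to $|Z_1(1)|/\mathcal N(Z_1)$, and $F_n(0)-\frac12=O_P(\epsilon d_{n,1}/n)=o_P(l^{-1/2})$.

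A sum of $\xi_i-\xi_i^0$ over at most $l$ consecutive indices has second moment at most $\epsilon l+C\epsilon^2d_{l,1}^2=o(l)$. So each subsample ratio differs by $o_P(1)$ from the ratio computed from $(\xi_i^0)$ with centering $\frac12$, and the bound on the probability does not depend on the block. The latter ratios are $l$-dependent, and each converges weakly to $|W(1)|/\mathcal N(W)$. Therefore the empirical law of the subsample ratios converges weakly, in probability, to the law of this variable. This gives $\tilde t\le t_0+o_P(1)$, and the inequality follows. Finally, $Z_1(1)$ is standard normal, while the covariance of fractional Brownian motion shows that $E\mathcal N(Z_1)^2\to0$ as $D\downarrow0$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AG} D. W. K. Andrews and P. Guggenberger. Asymptotic size and a problem with subsampling and with the $m$ out of $n$ bootstrap. \emph{Econometric Theory} 26 (2010), 426--468.
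\bibitem{BT13} S. Bai and M. S. Taqqu. Multivariate limit theorems in the context of long-range dependence. \emph{J. Time Series Anal.} 34 (2013), 717--743.
\bibitem{BT17} S. Bai and M. S. Taqqu. On the validity of resampling methods under long memory. \emph{Ann. Statist.} 45 (2017), 2365--2399.
\bibitem{BT18} S. Bai and M. S. Taqqu. How the instability of ranks under long memory affects large-sample inference. \emph{Statist. Sci.} 33 (2018), 96--116.
\bibitem{BT19} S. Bai and M. S. Taqqu. Sensitivity of the Hermite rank. \emph{Stochastic Process. Appl.} 129 (2019), 822--840.
\bibitem{BTZ} S. Bai, M. S. Taqqu and T. Zhang. A unified approach to self-normalized block sampling. \emph{Stochastic Process. Appl.} 126 (2016), 2465--2493.
\bibitem{BS} J.-M. Bardet and D. Surgailis. Moment bounds and central limit theorems for Gaussian subordinated arrays. \emph{J. Multivariate Anal.} 114 (2013), 457--473.
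\bibitem{BMG} J. Beran, S. M\"ohrle and S. Ghosh. Testing for Hermite rank in Gaussian subordination processes. \emph{J. Comput. Graph. Statist.} 25 (2016), 917--934.
\bibitem{BD} A. Betken and M.-C. D\"uker. Higher-order approximation for uncertainty quantification in time series analysis. arXiv:2211.01108.
\bibitem{BW} A. Betken and M. Wendler. Subsampling for general statistics under long range dependence with application to change point analysis. \emph{Statist. Sinica} 28 (2018), 1199--1224.
\bibitem{BrD} P. J. Brockwell and R. A. Davis. \emph{Time Series: Theory and Methods}, 2nd ed. Springer, 1991.
\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8 (2001), 233--248.
\bibitem{CM} S. Cs\"org\H{o} and J. Mielniczuk. The empirical process of a short-range dependent stationary sequence under Gaussian subordination. \emph{Probab. Theory Related Fields} 104 (1996), 15--25.
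\bibitem{DT} H. Dehling and M. S. Taqqu. The empirical process of some long-range dependent sequences with an application to $U$-statistics. \emph{Ann. Statist.} 17 (1989), 1767--1783.
\bibitem{DM} R. L. Dobrushin and P. Major. Non-central limit theorems for non-linear functionals of Gaussian fields. \emph{Z. Wahrsch. Verw. Gebiete} 50 (1979), 27--52.
\bibitem{HJL} P. Hall, B.-Y. Jing and S. N. Lahiri. On the sampling window method for long-range dependent data. \emph{Statist. Sinica} 8 (1998), 1189--1204.
\bibitem{Ja} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{Ku} H. R. K\"unsch. The jackknife and the bootstrap for general stationary observations. \emph{Ann. Statist.} 17 (1989), 1217--1241.
\bibitem{La} S. N. Lahiri. On the moving block bootstrap under long range dependence. \emph{Statist. Probab. Lett.} 18 (1993), 405--413.
\bibitem{LP} H. Leeb and B. M. P\"otscher. Model selection and inference: facts and fiction. \emph{Econometric Theory} 21 (2005), 21--59.
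\bibitem{Lo} M. G. Low. On nonparametric confidence intervals. \emph{Ann. Statist.} 25 (1997), 2547--2554.
\bibitem{MP} T. McElroy and D. N. Politis. Distribution theory for the studentized mean for long, short, and negative memory time series. \emph{J. Econometrics} 177 (2013), 60--74.
\bibitem{Ta75} M. S. Taqqu. Weak convergence to fractional Brownian motion and to the Rosenblatt process. \emph{Z. Wahrsch. Verw. Gebiete} 31 (1975), 287--302.
\bibitem{Ta79} M. S. Taqqu. Convergence of integrated processes of arbitrary Hermite rank. \emph{Z. Wahrsch. Verw. Gebiete} 50 (1979), 53--83.
\bibitem{Te} J. Tewes. Block bootstrap for the empirical process of long-range dependent data. arXiv:1601.01122.
\bibitem{Te2} J. Tewes. Change-point tests under local alternatives for long-range dependent processes. arXiv:1506.07296.
\bibitem{ZLN} Q. Zhang, S. N. Lahiri and D. J. Nordman. On optimal block resampling for Gaussian-subordinated long-range dependent processes. arXiv:2208.01713.
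\end{thebibliography}

\end{document}
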